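\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\mat}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Interference Coordination with Unknown Delay\\ and the Constant $\pi^2/8$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two transmitters with orthogonal links can use a one-way coordination link to shape the type of their joint interference at an observer. We ask how much any code can gain from this link when the offset between the two signals at the observer is only known to be one of $D$ integers. Let $k$ be the number of output letters of the first link. For all finite alphabets, the gain over time sharing is at most $3(k-1)/D$ bits per channel use. Our main result is the sharp constant for consecutive offsets. For a fixed channel and a fixed linear weighting of rates and interference, with unit weight on the first rate, the gain is at most $((k-1)\pi^2/8+o(1))/D$ nats as $D\to\infty$. For every $k$, an observer that counts collisions attains this value at every positive coordination rate. If both links are noiseless, both rates have positive weight and $k=2$, we obtain the exact coefficient of $1/D$ for every observer.
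\end{abstract}

\section{Introduction}
A device that is disturbed by nearby transmissions often takes no part in them. Blasco-Serrano, Thobaben, and Skoglund \cite{BTS14} modeled its tolerance by a constraint on the type of the signal it observes. Building on empirical coordination \cite{CPC10}, they gave an achievable region for two transmitters joined by a rate-limited link, and showed that the link can raise the communication rates substantially. Their model accommodates different degrees of synchronization within a symbol. However, it assumes that the encoders know \emph{which} two symbols meet at the observer. This depends on the position of the observer, who sends no feedback.

In this work, we determine how far the gain from coordination can be extended to an unknown offset. We require the interference constraint to hold for each of $D$ delays. The largest possible gain has order $1/D$. For consecutive delays, and with the gain measured by a fixed weighted sum of rates and interference, the best universal coefficient is exactly $\pi^2/8$ for each degree of freedom of the output distribution of the first link. The converse covers all codes, noisy links, and arbitrarily large coordination rates. The matching construction coordinates only the small fluctuations in the types of long blocks, so its coordination rate tends to zero.

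Bounded delays do not change the capacity region of the multiple access channel \cite{CMP81}, but they do matter to an encoder that adapts to another signal. The closest work on this effect is by Yemini, Somekh-Baruch, and Leshem. They studied asynchronous cognition in the multiple access channel \cite{YSL15} and gave achievable rates for the asynchronous Gel'fand-Pinsker channel, including a rate of $1/D$ in a binary example \cite{YSL14}. Our problem is also related to the mean-field limit of spin systems with long-range interactions \cite{LP66}. In that setting, the entropy method of \cite{Kah01,GT04} leads to errors of order $(\log D)/D$, and the idea that Gaussian fluctuations give the first correction for a prescribed interaction is classical \cite{LSB65}. Here the interaction is a set of weights on the delays, which has to be optimized, and the mean-field optimum may be degenerate. The optimal weights turn out to be given by the $SU(2)$ nonlinear Fourier series of a constant sequence (see \cite[Sec.~3]{AMT23} for this transform). We are not aware of an earlier sharp constant for the value of cooperation under unknown delay.

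After fixing the notation, we treat arbitrary sets of delays in Section~\ref{sec:arb} and prove the main results, for consecutive delays, in Section~\ref{sec:cons}. Section~\ref{sec:concl} lists what remains open.

\subsection{Preliminaries}
All channel alphabets are finite. Logarithms are natural and rates are in nats. We write $\delta_x$ for the point mass at $x$, $T_{\mat{x}^n}\triangleq\frac1n\sum_i\delta_{x_i}$ for the type of $\mat{x}^n$, $\KL$ for relative entropy, and $|\cdot|$ for the Euclidean norm of a vector. The entropy rate of a stationary process $\mat{Y}$ is $\bar H(\mat{Y})$, and $h$ denotes differential entropy. If a channel $W$ has input probability mass function (pmf) $p$, then $pW$ is its output pmf and $I(p,W)$ its mutual information.

We use the following special case of the inner bound in \cite{BTS14}. Codes are defined in Section~\ref{sec:arb}.

\begin{lemma}[{\cite[Theorem~12]{BTS14}}]\label{lem:bts}
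Suppose that both links are noiseless, and fix a pmf $P_UP_{X_1|U}P_{X_2|U}$ on finite alphabets. If $R_1<H(X_1)$, $R_2<H(X_2|U)$, and $R_c>I(U;X_1)$, then there are codes of these rates with vanishing error probability for which the joint type of the two transmitted codewords converges in probability to $P_{X_1,X_2}$.
\end{lemma}

\section{Arbitrary Delays}\label{sec:arb}
Transmitter $j\in\{1,2\}$ reaches its receiver through a memoryless channel $W_j=P_{Y_j|X_j}$. Let $k\triangleq|\mathcal{Y}_1|\ge2$, where output letters that never occur have been deleted. Each receiver is synchronized with its own transmitter. Under \emph{delay} $d$, the observer sees the output $\mat{Z}^n$ of a memoryless channel $P_{Z|X_1,X_2}$ whose $i$th input is $(X_{1,i-d},X_{2,i})$. We read indices modulo $n$. This convention affects only a bounded number of symbols.

\begin{definition}[Code]
A code of length $n$ and rates $(R_1,R_2,R_c)$ has independent uniform messages $M_j$ with $\lceil e^{nR_j}\rceil$ values, a coordination message $M_c$ that is a function of $M_1$ with at most $e^{nR_c}$ values, codewords $\mat{x}_1^n(M_1)$ and $\mat{x}_2^n(M_2,M_c)$, and decoders that estimate $M_j$ from $\mat{Y}_j^n$.
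\end{definition}

\begin{definition}[Achievability]
Fix $R_c\ge0$ and a set $\cD$ of $D$ integers. The triple $(R_1,R_2,G_Z)$ is achievable if some sequence of codes has vanishing error probability and, under every delay $d\in\cD$, satisfies $T_{\mat{Z}^n}\to G_Z$ in probability. The closure of the set of achievable triples is $\mathcal{C}_\cD(R_c)$.
\end{definition}

The case $\cD=\{0\}$ is the model of \cite{BTS14}. By time sharing, $\mathcal{C}_\cD(R_c)$ is convex. Let
\[
G(p,q)\triangleq\sum_{x_1,x_2}p(x_1)q(x_2)P_{Z|X_1,X_2}(\cdot|x_1,x_2).
\]
Our benchmark is the time-sharing region $\mathcal{R}_0$. It consists of the triples for which some random pair of input pmfs $(P,Q)$ satisfies
\[
0\le R_1\le\E I(P,W_1),\qquad 0\le R_2\le\E I(Q,W_2),\qquad G_Z=\E G(P,Q).
\]
By Carath\'eodory's theorem, a bounded number of values of $(P,Q)$ suffices and $\mathcal{R}_0$ is compact.

\begin{theorem}\label{th:arb}
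For every channel, every set $\cD$ of $D$ integers, and every $R_c\ge0$, we have $\mathcal{R}_0\subseteq\mathcal{C}_\cD(R_c)$. Conversely, if $(R_1,R_2,G_Z)\in\mathcal{C}_\cD(R_c)$, then
\[
\Big(\max\Big\{R_1-\frac{3(k-1)\log2}{D},\,0\Big\},\,R_2,\,G_Z\Big)\in\mathcal{R}_0 .
\]
\end{theorem}

The bound depends neither on the observer nor on the second link. Its proof rests on two lemmas. The first, which we use again in Section~\ref{sec:cons}, replaces a sequence of codes by a stationary process.

\begin{lemma}\label{lem:stat}
Let $(R_1,R_2,G_Z)$ be achievable and let $\omega$ be a pmf on $\cD$. There are a stationary input process $\mat{X}$ for $W_1$, with output $\mat{Y}$, and a random pmf $Q$ on $\mathcal{X}_2$ such that, with
$T\triangleq\sum_d\omega_d\delta_{X_{-d}}$ and $\hat T\triangleq\sum_d\omega_d\delta_{Y_{-d}}$,
\[
R_1\le\E I(T,W_1)+\bar H(\mat{Y})-\E H(\hat T),\qquad R_2\le\E I(Q,W_2),\qquad G_Z=\E G(T,Q).
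\]
\end{lemma}

\begin{proof}
Let $J$ be an independent uniform index in $\{1,\dots,n\}$. The periodic process $(X_{1,J+i},Y_{1,J+i},X_{2,J+i})_{i\in\mathbb{Z}}$ is stationary. Along a subsequence of codes, its finite-dimensional laws converge to those of a stationary process $(X_i,Y_i,X_i')$, in which $\mat{Y}$ is the output of $W_1$ for the input $\mat{X}$.

Fano's inequality gives $R_1\le\frac1nH(\mat{Y}_1^n)-H(Y_{1,J}|X_{1,J})+o(1)$. Shearer's inequality for the cyclic intervals of length $N$ gives $\frac1nH(\mat{Y}_1^n)\le\frac1NH(Y_{1,J+1},\dots,Y_{1,J+N})$. Letting $n$ and then $N$ grow, we obtain
\[
R_1\le\bar H(\mat{Y})-H(Y_0|X_0)=\E I(T,W_1)+\bar H(\mat{Y})-\E H(TW_1).
\]
Since $\E[\hat T|\mat{X}]=TW_1$, we have $\E H(TW_1)\ge\E H(\hat T)$. This proves the first claim.

For the second user,
\[
R_2\le\tfrac1nI(M_2;\mat{Y}_2^n|M_1)+o(1)\le I(X_{2,J};Y_{2,J}|M_1,J)+o(1)\le I\big(X_{2,J};Y_{2,J}\,\big|\,(X_{1,J-d})_{d\in\cD}\big)+o(1).
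\]
The last step holds because the new conditioning variable is a function of $(M_1,J)$ and $I(\cdot,W_2)$ is concave. The second claim follows if $Q$ is the conditional pmf of $X_0'$ given $(X_{-d})_{d\in\cD}$. Finally, $\E T_{\mat{Z}^n}\to G_Z$ under delay $d$, so $G_Z=\E G(\delta_{X_{-d}},Q)$. Averaging with weights $\omega_d$ gives the third claim.
\end{proof}

\begin{lemma}\label{lem:plug}
Let $\mat{Y}$ be a stationary process on $k$ letters, and let $\hat T$ be the type of its values at $D$ distinct fixed positions. Then $\bar H(\mat{Y})-\E H(\hat T)\le3(k-1)\log2/D$.
\end{lemma}

\begin{proof}
For finitely supported weights $v_i\ge0$ with total $m>0$, put
\[
r\triangleq\sum_iv_i\delta_{Y_i},\qquad f(v)\triangleq\frac{m\bar H(\mat{Y})-\E[mH(r/m)]}{k-1}.
\]
The function $f$ is positively homogeneous and, by concavity of entropy, subadditive.

Add a unit weight at a position $i$ to the right, or to the left, of the whole support of $v$. Let $\chi(t)=(t+1)\log(t+1)-t\log t$, so that $\chi'(t)=\log(1+1/t)\ge1/(t+1/2)$. Then $mH(r/m)$ increases by
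\[
\chi(m)-\chi(r(Y_i))\ge\log\frac{m+1/2}{r(Y_i)+1/2}.
\]
On the other hand, the add-half predictor of \cite{KT81} gives $\bar H(\mat{Y})\le H(Y_i|r)\le\E\log\frac{m+k/2}{r(Y_i)+1/2}$. Hence
\begin{equation}\label{eq:step}
f(v+\delta_i)-f(v)\le\frac1{k-1}\log\frac{m+k/2}{m+1/2}\le\frac1{2m+1}\le\frac12\log\frac{m+1}m .
\end{equation}

We show by induction that $f(v)\le3\log2-D^{-2}$ when $v$ is the indicator of $D$ positions. For $D=1$, we have $f(v)\le\log2$, which suffices. For $D\ge2$, write $v=v'+v''$, where $v'$ indicates the leftmost $D'=\lfloor D/2\rfloor$ positions and $v''$ the remaining $D''$. Summing \eqref{eq:step} yields
\[
f(\tfrac13v'+v'')\le\tfrac13f(v')+\tfrac12\log(1+3D''/D'),
\]
and the same holds with the two halves exchanged. The two arguments on the left add up to $\frac43v$. Therefore
\begin{align*}
f(v)&\le\frac{f(v')+f(v'')}4+\frac38\log\Big(16+\frac{3}{D'D''}\Big)\\
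&\le3\log2-\frac1{2D'D''}+\frac9{128D'D''}\le3\log2-\frac1{D^2}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:arb}]
For achievability, give each value of $(P,Q)$ one contiguous segment of proportional length. Draw the two codebooks independently, with independent letters that follow these pmfs. Any fixed delay misaligns the segments in a bounded number of positions. The channel coding theorem and the law of large numbers show that decoding succeeds and all $D$ interference types approach $G_Z$, with probability tending to one over the ensemble. Hence this holds for some sequence of codes.

For the converse, apply Lemma~\ref{lem:stat} with uniform $\omega$, then Lemma~\ref{lem:plug}, and recall that $\mathcal{R}_0$ is closed.
\end{proof}

\section{Consecutive Delays}\label{sec:cons}
From now on, $\cD=\{0,\dots,D-1\}$. We compare the two convex regions through their supporting hyperplanes. Fix a weight $\mu\ge0$ and a price $\lambda:\mathcal{Z}\to\mathbb{R}$, and consider the objective
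\begin{equation}\label{eq:obj}
R_1+\mu R_2-\sum_z\lambda(z)G_Z(z).
\end{equation}
Let $S_D$ be its maximum over $\mathcal{C}_\cD(R_c)$ and $S_\infty$ its maximum over $\mathcal{R}_0$. Put $g(x_1,x_2)\triangleq-\sum_z\lambda(z)P_{Z|X_1,X_2}(z|x_1,x_2)$ and extend $g$ bilinearly to pairs of pmfs. Then
\begin{equation}\label{eq:mf}
S_\infty=\max_{p,q}\big[I(p,W_1)+\mu I(q,W_2)+g(p,q)\big].
\end{equation}
The following theorem is our main result.

\begin{theorem}\label{th:main}
For every fixed channel, $\mu\ge0$, $\lambda$, and $R_c\ge0$,
\[
\limsup_{D\to\infty}D(S_D-S_\infty)\le\frac{(k-1)\pi^2}8 .
\]
For every $k\ge2$, the channel and weights of Example~\ref{ex:coll} satisfy $D(S_D-S_\infty)\to(k-1)\pi^2/8$ for every $R_c>0$.
\end{theorem}

More can be said if both links are noiseless (so $|\mathcal{X}_1|=k$) and $\mu>0$. Every maximizer $(p,q)$ in \eqref{eq:mf} then has full support, because entropy has infinite slope at the boundary. Let
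\[
\bar g(x_1,x_2)\triangleq g(x_1,x_2)-g(x_1,q)-g(p,x_2)+g(p,q).
\]
The matrix with entries $\sqrt{p(x_1)q(x_2)/\mu}\;\bar g(x_1,x_2)$ has rank at most $k-1$. Let $\sigma_1\ge\dots\ge\sigma_{k-1}$ be its largest singular values, padded with zeros if needed. We will see that $\sigma_1\le1$. Let $\sigma_*$ be the supremum of $\sigma_1$ over all maximizers.

\begin{theorem}\label{th:arcsin}
Suppose that both links are noiseless, $\mu>0$, and $R_c>0$. For every maximizer $(p,q)$ in \eqref{eq:mf},
\[
\frac12\sum_{j=1}^{k-1}\arcsin^2\sigma_j\le\liminf_{D\to\infty}D(S_D-S_\infty)\le\limsup_{D\to\infty}D(S_D-S_\infty)\le\frac{k-1}2\arcsin^2\sigma_* .
\]
In particular, if $k=2$, then $S_D=S_\infty+(\arcsin^2\sigma_*)/(2D)+o(1/D)$.
\end{theorem}

Under a smoothness condition, the same bounds hold for a prescribed interference type. Let $F_D(G_Z)$ and $F_\infty(G_Z)$ be the largest values of $R_1+\mu R_2$ that are compatible with $G_Z$ in $\mathcal{C}_\cD(R_c)$ and $\mathcal{R}_0$, respectively.

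\begin{corollary}\label{cor:fixed}
In the setting of Theorem~\ref{th:arcsin}, suppose that $G_Z=G(p,q)$ lies in the relative interior of the domain of $F_\infty$, and that $F_\infty$ is differentiable there. Then the bounds of Theorem~\ref{th:arcsin} also hold for $D(F_D(G_Z)-F_\infty(G_Z))$.
\end{corollary}

Two examples illustrate these statements.

\begin{example}[Collisions]\label{ex:coll}
Both users signal without noise by choosing one of $k$ frequencies, and $Z\in\{0,1\}$ indicates that they choose the same one. Take $\mu=1$ and $\lambda(z)=kz$. For $u,v\ge0$,
\[
u\log u+v\log v+uv-2u-2v+3\ge0 .
\]
Indeed, the minimum over $v$ is $u\log u-2u+3-e^{1-u}$. This function and its derivative vanish at $u=1$, and its second derivative is $1/u-e^{1-u}\ge0$. Set $u=kp(x)$ and $v=kq(x)$, and average over $x$. This gives $H(p)+H(q)-k\sum_xp(x)q(x)\le2\log k-1$, with equality for uniform $p$ and $q$. At this maximizer, the matrix defined above has entries $1/k-\mathbf{1}\{x_1=x_2\}$, so $\sigma_1=\dots=\sigma_{k-1}=1$. For every $R_c>0$, Theorem~\ref{th:arcsin} yields
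\[
S_D=2\log k-1+\frac{(k-1)\pi^2}{8D}+o(1/D).
\]
\end{example}

\begin{example}[Prescribed correlation]
Let both links be noiseless with inputs $\pm1$. Let $Z=X_1X_2$, and require $G_Z$ to have mean $m^2$, where $0<m<1$. Take $\mu=1$ and $g=\beta x_1x_2$ with $\beta=\operatorname{artanh}(m)/m$. The input means satisfy $m_1m_2\le(m_1^2+m_2^2)/2$, so the maximizers in \eqref{eq:mf} are $m_1=m_2=\pm m$. Thus $F_\infty=2H_b(\frac{1+m}2)$, where $H_b$ is the binary entropy, and $\sigma_*=\beta(1-m^2)$. By Corollary~\ref{cor:fixed}, the sum capacity for every $R_c>0$ is
\[
2H_b\Big(\frac{1+m}2\Big)+\frac1{2D}\arcsin^2\Big(\frac{(1-m^2)\operatorname{artanh}m}{m}\Big)+o(1/D).
\]
The coefficient of $1/D$ tends to $\pi^2/8$ as $m\to0$.
\end{example}

The proofs require two further lemmas. The first constructs a pair of filters. In the converse, $b$ weights the delays and $a$ predicts the type of the next block. In the achievability proof, $1/a$ generates the fluctuations of the first user and $b$ gives the response of the second.

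\begin{lemma}\label{lem:filter}
Let $K\ge2$, $0\le\sigma\le1$, and $\theta=(\arcsin\sigma)/K$. There are real polynomials $a(z)=\sum_{s=0}^{K-1}a_sz^s$ and $b(z)=\sum_{s=0}^{K-1}b_sz^s$ with the following properties.
\begin{enumerate}
\item[i)] $|a|^2+|b|^2=1$ on the unit circle, $b(1)=\sigma$, and $a_0=\cos^K\theta$.
\item[ii)] If $\sigma>0$, then $b_0,\dots,b_{K-1}>0$.
\item[iii)] If $\sigma<1$, then $a$ has no zero in $|z|\le1$, and the Fourier coefficients of $b/|a|^2$ with indices $0,\dots,K-1$ are all equal.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\sigma=0$, take $a=1$ and $b=0$. Otherwise, write $\mathsf{c}=\cos\theta$ and $\mathsf{s}=\sin\theta$, start from $(a^{(0)},b^{(0)})=(1,0)$, and set
\[
a^{(n+1)}=\mathsf{c}\,a^{(n)}-\mathsf{s}\,z\,b^{(n)},\qquad b^{(n+1)}=\mathsf{s}\,a^{(n)}+\mathsf{c}\,z\,b^{(n)}.
\]
Let $(a,b)=(a^{(K)},b^{(K)})$. Each step is unitary for $|z|=1$ and is a rotation by $\theta$ for $z=1$. Evaluating also at $z=0$ gives i). For $n\ge1$, the recursion implies
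\begin{equation}\label{eq:rec}
\mathsf{s}\,a^{(n)}=\mathsf{c}\,b^{(n)}-z\,b^{(n-1)},\qquad b^{(n+1)}=\mathsf{c}(1+z)b^{(n)}-z\,b^{(n-1)}.
\end{equation}

Write the coefficient of $z^j$ in $b^{(i+j+1)}$ as $\mathsf{s}\,\mathsf{c}^{i+j}u_{i,j}$. By \eqref{eq:rec}, we have $u_{i,0}=u_{0,j}=1$ and $u_{i,j}=u_{i-1,j}+u_{i,j-1}-\mathsf{c}^{-2}u_{i-1,j-1}$. Summing over a rectangle gives
\begin{equation}\label{eq:u}
u_{i,j}=1-\tan^2\theta\sum_{0\le i'<i,\;0\le j'<j}u_{i',j'}.
\end{equation}
Since $\theta\le\pi/(2K)$ and $\cos\theta\ge1-2\theta/\pi$, we have $\tan\theta\le\pi/(2(K-1))$. Thus $ij\tan^2\theta\le\pi^2/16<1$ whenever $i+j\le K-1$. By induction, $0<u_{i,j}\le1$ in this range, which proves ii).

Now let $K\theta<\pi/2$ and $|z|\le1$. The ratios $r_n=b^{(n)}/a^{(n)}$ satisfy
\[
a^{(n+1)}=\mathsf{c}\,a^{(n)}(1-zr_n\tan\theta),\qquad r_{n+1}=\frac{\tan\theta+zr_n}{1-zr_n\tan\theta}.
\]
By induction, $a^{(n)}\ne0$ and $|r_n|\le\tan n\theta$ for $n\le K$. Next, \eqref{eq:u} gives $u_{i,j}=u_{j,i}$, that is, $z^{n-1}b^{(n)}(1/z)=b^{(n)}(z)$. With the first identity in \eqref{eq:rec}, this yields $a(z)-z^Ka(1/z)=(1-z)b(z)\cot\theta$. Hence, on the unit circle,
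\[
(1-z)\frac{b(z)}{|a(z)|^2}=\tan\theta\Big(\frac1{a(1/z)}-\frac{z^K}{a(z)}\Big).
\]
The right side contains none of the powers $z,\dots,z^{K-1}$, which proves iii).
\end{proof}

The constants in both theorems come from the limit
\begin{equation}\label{eq:limit}
-K\log a_0=-K^2\log\cos\frac{\arcsin\sigma}K\;\longrightarrow\;\frac12\arcsin^2\sigma\qquad(K\to\infty).
\end{equation}

\begin{lemma}\label{lem:gauss}
Fix $K\ge2$ and $0<\sigma\le1$, take $a,b$ from Lemma~\ref{lem:filter}, and put $w_s=b_s/\sigma$. Let $\cF$ be a non-empty compact set of strictly positive pmfs on $k$ letters, finite if $\sigma<1$. Fix $\eta>0$ and let $\rho(t)\triangleq\min\{\eta,\min_{p\in\cF}\KL(t\|p)\}$.

Consider a sequence of stationary processes $\mat{Y}$ on $k$ letters and of integers $L\to\infty$. Let $P_s$ be the type of the block $(Y_{-sL-L+1},\dots,Y_{-sL})$, and define
\[
\hat T\triangleq\sum_{s=0}^{K-1}w_sP_s,\qquad\Lambda\triangleq L\big[\bar H(\mat{Y})-\E H(\hat T)-(1-\sigma^2)\E\rho(\hat T)\big].
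\]
Then $\Lambda$ is bounded above. If $\sigma<1$, or if $\sigma=1$ and $\rho(\hat T)\to0$ in probability, then
\[
\limsup\Lambda\le-(k-1)\log a_0 .
\]
\end{lemma}

\begin{proof}
We i) bound the fluctuations of the block types, ii) pass to their weak limit, and iii) predict each block from the earlier ones. Constants $C$ do not depend on $L$ or on the process.

i) Map each pmf $P$ to the point $\xi(P)\triangleq(2\sqrt{LP(y)})_y$ on the sphere of radius $2\sqrt L$ in $\mathbb{R}^k$, and let $\xi_s=\xi(P_s)$. The Hellinger bound on relative entropy reads
\begin{equation}\label{eq:hell}
|\xi(P)-\xi(P')|^2\le4L\KL(P\|P').
\end{equation}
Define the non-negative random variable
\[
\cE\triangleq L\sum_sw_s\KL(P_s\|\hat T)+L(1-\sigma^2)\rho(\hat T).
\]
All $w_s$ are positive, so \eqref{eq:hell} gives $|\xi_s-\xi(\hat T)|^2\le C\cE$ for $0\le s<K$. Moreover, $H(\hat T)=\sum_sw_s[H(P_s)+\KL(P_s\|\hat T)]$, so stationarity gives $\Lambda=L\bar H(\mat{Y})-L\E H(P_0)-\E\cE$.

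For an $L$-type $P$, let $\nu(P)$ be $e^{-LH(P)}$ times the size of its type class. These are the weights used by Shtarkov \cite{Sht87}. Let $\ell(P)$ be a real function that may also depend on $P_1,\dots,P_{K-1}$, and put $\Sigma\triangleq\sum_P\nu(P)e^{-\ell(P)}$. Assign the conditional probability $e^{-LH(P)-\ell(P)}/\Sigma$ to each block of type $P$. The entropy of block $0$ given $P_1,\dots,P_{K-1}$ is at least $L\bar H(\mat{Y})$ and at most the cross entropy of this assignment. Therefore
\begin{equation}\label{eq:gibbs}
\Lambda\le\E\ell(P_0)+\E\log\Sigma-\E\cE .
\end{equation}

With $n_y=LP(y)$, Stirling's bounds give $\nu(P)\le C\sqrt L\prod_y(1+n_y)^{-1/2}$. The largest count is at least $L/k$, so its factor cancels $\sqrt L$, and it is determined by the other counts. The sum of $(1+n)^{-1/2}$ over the integers $n$ with $2\sqrt n$ in any interval of length $2$ is bounded. Hence
\begin{equation}\label{eq:ball}
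\sum_{P:\,|\xi(P)-x|\le1}\nu(P)\le C\qquad\text{for all }x\in\mathbb{R}^k .
\end{equation}
Choose $\ell(P)=|\xi(P)-\xi_1|$. Then $\Sigma\le C$ by \eqref{eq:ball}, and \eqref{eq:gibbs} becomes $\Lambda\le C+C\sqrt{\E\cE}-\E\cE$. This proves the first claim.

For the second, pass to a subsequence along which $\Lambda$ tends to its upper limit, which we may assume is finite. Then $\E\cE$ is bounded, so $\rho(\hat T)\to0$ in probability for $\sigma<1$ as well. Consequently, there is $c>0$ such that, with probability tending to one, all entries of $\hat T,P_0,\dots,P_{K-1}$ exceed $c$.

ii) If $\sigma=1$, let $\xi_*=\xi_1$. If $\sigma<1$, let $\xi_*$ be the point of $\xi(\cF)$ nearest to $\xi_1$, with a fixed rule for ties. Put $A_s\triangleq\xi_s-\xi_*$. In both cases, $|A_s|^2\le C\cE$. For $\sigma<1$, this uses that the squared distance from $\xi(\hat T)$ to $\xi(\cF)$ is at most $CL\rho(\hat T)$, by \eqref{eq:hell} and the trivial bound $8L$. Along a further subsequence, $(A_0,\dots,A_{K-1})$ thus converges in law to a square-integrable limit $(\tilde A_0,\dots,\tilde A_{K-1})$.

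By stationarity, the law of $\tilde A_s-\tilde A_{s'}$ depends only on $s-s'$. If $\sigma<1$, the points of $\xi(\cF)$ are at mutual distances of order $\sqrt L$. With probability tending to one, $\xi_*$ is then the nearest point to every $\xi_s$. So in this case the $\tilde A_s$ are also identically distributed.

Consider pmfs whose entries are bounded away from zero and whose images under $\xi$ are at bounded distances. For these, Taylor's formula gives
\[
L\KL(P\|P')=\tfrac12|\xi(P)-\xi(P')|^2+O(L^{-1/2}),\qquad\xi(\hat T)=\sum_sw_s\xi_s+O(L^{-1/2}).
\]
Writing $\bar A=\sum_sw_s\tilde A_s$, we conclude that $\cE$ converges in law to
\[
\tilde\cE=\frac12\sum_sw_s|\tilde A_s-\bar A|^2+\frac{1-\sigma^2}2|\bar A|^2=\frac12\sum_sw_s|\tilde A_s|^2-\frac12\Big|\sum_sb_s\tilde A_s\Big|^2 .
\]
Now use the identity
\[
\Big|\sum_sa_s\tilde A_s\Big|^2=a(1)\sum_sa_s|\tilde A_s|^2-\frac12\sum_{s,s'}a_sa_{s'}|\tilde A_s-\tilde A_{s'}|^2
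\]
and its analogue for $b$. Since $|a|^2+|b|^2=1$, we have $\sum_{s-s'=r}(a_sa_{s'}+b_sb_{s'})=0$ for $r\ne0$. The two double sums therefore cancel in expectation, and
\[
\E\Big|\sum_sa_s\tilde A_s\Big|^2+\E\Big|\sum_sb_s\tilde A_s\Big|^2=\sum_s\big(a(1)a_s+\sigma b_s\big)\E|\tilde A_s|^2=\sum_sw_s\E|\tilde A_s|^2 .
\]
For $\sigma=1$, the last equality holds because $a(1)=0$. For $\sigma<1$, it holds because the second moments are equal and $a(1)^2+\sigma^2=1$. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
\frac12\E\Big|\sum_sa_s\tilde A_s\Big|^2=\E\tilde\cE\le\liminf\E\cE .
\end{equation}

iii) Write $\sum_sa_sA_s=a_0(\xi_0-\hat\xi)$. The point $\hat\xi$ depends only on $P_1,\dots,P_{K-1}$, and $\hat\xi-\xi_1$ has bounded second moment. Fix $M\ge1$, let $\psi_M(r)=\min\{r^2/2,Mr\}$, and apply \eqref{eq:gibbs} with
\[
\ell(P)=\psi_M\big(a_0|\xi(P)-\hat\xi|\big).
\]
The variables $\ell(P_0)=\psi_M(|\sum_sa_sA_s|)$ have bounded second moments, so their means converge to $\E\psi_M(|\sum_sa_s\tilde A_s|)$. By \eqref{eq:fatou}, this is at most $\liminf\E\cE$. Hence $\limsup\Lambda\le\limsup\E\log\Sigma$.

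By \eqref{eq:ball}, we always have $\Sigma\le C$, and the terms with $|\xi(P)-\hat\xi|>r$ contribute an amount that vanishes uniformly as $r\to\infty$. Fix $r'$ and consider the event that $|\hat\xi-\xi_1|\le r'$ and all entries of $P_1$ exceed $c$. On this event, uniformly over the remaining terms,
\begin{equation}\label{eq:stirling}
\nu(P)=(1+o(1))\,(2\pi)^{-(k-1)/2}\cdot L^{-(k-1)/2}\prod_yP(y)^{-1/2}.
\end{equation}
The map $\xi$ induces the metric $L\sum_ydP(y)^2/P(y)$. So the factor after the dot in \eqref{eq:stirling} is asymptotically the area of the image of one cell of the lattice of types. These images have diameter $O(L^{-1/2})$ and lie within $O(L^{-1/2})$ of the tangent plane at $\xi_1$. The sum is thus a Riemann sum over this plane, and projecting $\hat\xi$ onto the plane can only increase the integrand. On the event considered, we obtain
\[
\Sigma\le\Sigma_M+o(1),\qquad\Sigma_M\triangleq(2\pi)^{-(k-1)/2}\int_{\mathbb{R}^{k-1}}e^{-\psi_M(a_0|x|)}\,dx .
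\]
The limiting probability of the event is arbitrarily close to one for large $r'$, so $\limsup\E\log\Sigma\le\log\Sigma_M$. Finally, $\Sigma_M\to a_0^{-(k-1)}$ as $M\to\infty$ by dominated convergence.
\end{proof}

With these lemmas in hand, we turn to the two theorems.

\begin{proof}[Proof of Theorem~\ref{th:main}]
The equality statement follows from Example~\ref{ex:coll} and the lower bound of Theorem~\ref{th:arcsin}, whose proof below is independent of this one. For the upper bound, define the continuous function
\[
\varphi(t)\triangleq S_\infty-\max_q\big[I(t,W_1)+\mu I(q,W_2)+g(t,q)\big]\ge0
\]
and the compact set $\cF\triangleq\{tW_1:\varphi(t)=0\}$. Every pmf in $\cF$ is strictly positive. Otherwise, mixing $t$ with a fraction $\epsilon$ of the uniform pmf would raise $H(tW_1)$ by an amount of order $\epsilon\log(1/\epsilon)$ and change the other terms by $O(\epsilon)$, contradicting $\varphi\ge0$.

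Fix $K$, let $L=\lfloor D/K\rfloor$, and take the weights $w_s$ of Lemma~\ref{lem:gauss} with $\sigma=1$. For each $D$, choose an achievable triple whose objective is at least $S_D-D^{-2}$. Apply Lemma~\ref{lem:stat} with $\omega_d=w_s/L$ for $sL\le d<(s+1)L$ and $0\le s<K$. The two definitions of $\hat T$ then agree, and
\begin{equation}\label{eq:conv}
0\le S_D-S_\infty\le D^{-2}+\bar H(\mat{Y})-\E H(\hat T)-\E\varphi(T).
\end{equation}
By the first claim of Lemma~\ref{lem:gauss}, $\bar H(\mat{Y})-\E H(\hat T)\le C/L$. Hence $\E\varphi(T)\to0$, and the distance from $TW_1$ to $\cF$ tends to zero in probability. Since the link is memoryless, $\E|\hat T-TW_1|^2\le\sum_d\omega_d^2\le1/L$. Therefore $\rho(\hat T)\to0$ in probability. The second claim of Lemma~\ref{lem:gauss} and \eqref{eq:conv} now give
\[
\limsup_{D\to\infty}D(S_D-S_\infty)\le-(k-1)K\log a_0 .
\]
By \eqref{eq:limit}, the right side tends to $(k-1)\pi^2/8$ as $K\to\infty$.
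\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:arcsin}]
At a maximizer $(p,q)$, both $\log p(x_1)-g(x_1,q)$ and $\mu\log q(x_2)-g(p,x_2)$ are constant. Thus, for all pmfs $P$ and $Q$,
\begin{equation}\label{eq:exact}
H(P)+\mu H(Q)+g(P,Q)=S_\infty-\KL(P\|p)-\mu\KL(Q\|q)+\bar g(P,Q).
\end{equation}
The singular value decomposition gives $\bar g(x_1,x_2)=\sqrt\mu\sum_{j=1}^{k-1}\sigma_j\alpha_j(x_1)\beta_j(x_2)$. Here the $\alpha_j$ form an orthonormal basis of the zero-mean functions in $L^2(p)$. The $\beta_j$ with $\sigma_j>0$ are orthonormal zero-mean functions in $L^2(q)$, and we set the others to zero.

The maximum over $Q$ of the last two terms in \eqref{eq:exact} is $\mu\log\sum_{x_2}q(x_2)e^{\bar g(P,x_2)/\mu}$. For $P=p\,(1+\sum_ju_j\alpha_j)$, it follows that
\begin{equation}\label{eq:hess}
\KL(P\|p)=\tfrac12|u|^2+O(|u|^3),\qquad\varphi(P)=\tfrac12\sum_j(1-\sigma_j^2)u_j^2+O(|u|^3).
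\end{equation}
Since $\varphi\ge0$, we have $\sigma_1\le1$.

\subsection*{Converse}
If $\sigma_*=1$, the upper bound is that of Theorem~\ref{th:main}. Otherwise, fix $\sigma\in(\sigma_*,1)$. By \eqref{eq:hess}, the zeros of $\varphi$ are isolated, so they form a finite set $\cF$. Also, $\varphi\ge(1-\sigma^2)\KL(\cdot\|p)$ near each $p\in\cF$, and $\varphi$ is bounded away from zero elsewhere. Hence $\varphi\ge(1-\sigma^2)\rho$ if $\eta$ is small. Inequality \eqref{eq:conv} also holds with the weights $w_s$ that belong to this $\sigma$, and now $T=\hat T$. Lemma~\ref{lem:gauss} gives $\limsup D(S_D-S_\infty)\le-(k-1)K\log a_0$. Let $K\to\infty$, use \eqref{eq:limit}, and let $\sigma\downarrow\sigma_*$.

\subsection*{Input distribution}
Fix $K\ge2$, $\tau\in(0,1)$, and $\epsilon>0$, and let $L=\lceil D/(K-1)\rceil$. For each $j$, let $(a_{j,s})$ and $(b_{j,s})$ be the coefficients from Lemma~\ref{lem:filter} with parameter $\tau\sigma_j$. Let $\zeta_{j,m}$, $m\in\mathbb{Z}$, be independent copies of a bounded variable with mean $0$, variance $1$, and differential entropy at least $\frac12\log(2\pi e)-\epsilon$. A rescaled truncated Gaussian has these properties. Define stationary processes by
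\[
\sum_sa_{j,s}A_{j,m-s}=\zeta_{j,m},\qquad B_{j,m}=\sum_sb_{j,s}A_{j,m-s}.
\]
By Lemma~\ref{lem:filter}~iii), the first equation has a causal solution with absolutely summable coefficients, so both processes are bounded. Omitting the index $j$, their spectra are $1/|a|^2$ and $|b|^2/|a|^2$, and their cross spectrum is $b/|a|^2$. Thus there are constants $\kappa_j$ such that
\begin{equation}\label{eq:mom}
\E[A_{j,m-s}B_{j,m}]=\kappa_j\quad(0\le s<K),\qquad\E B_{j,m}^2=\tau\sigma_j\kappa_j,\qquad\E A_{j,m}^2=1+\tau\sigma_j\kappa_j .
\end{equation}
In particular, $\sigma_j\kappa_j\ge0$. For large $L$, the following are pmfs:
\[
\bar P_m=p\,\Big(1+\frac1{\sqrt L}\sum_jA_{j,m}\alpha_j\Big),\qquad\bar Q_m=q\,\Big(1+\frac1{\sqrt{\mu L}}\sum_jB_{j,m}\beta_j\Big).
\]
Round them to $L$-types $P_m$ and $Q_m$ as follows. For each letter except the last, multiply its probability by $L$, add an independent uniform dither on $[0,1)$, and take the integer part. The last letter receives the remaining count. This rounding is unbiased and changes each probability by $O(1/L)$.

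Given all these types, draw blocks of length $L$ independently. Block $m$ of the first user is uniform on the type class of $P_m$, and block $m$ of the second user is i.i.d.\ according to $Q_m$. Let $\mat{X}_1$ and $\mat{X}_2$ consist of blocks $1,\dots,N$, and let $U=(Q_1,\dots,Q_N)$. Then $\mat{X}_1-U-\mat{X}_2$ is a Markov chain. We apply Lemma~\ref{lem:bts} to these super-letters of length $NL$.

\subsection*{Analysis of the interference}
Under a delay $0\le d<D$, a letter in block $m$ of the second user meets a letter in block $m-s$ of the first, for some $0\le s<K$. If $K\le m\le N$, then by \eqref{eq:mom} these two letters have the joint pmf
\[
P^\star(x_1,x_2)\triangleq\E[P_{m-s}(x_1)Q_m(x_2)]=p(x_1)q(x_2)\Big(1+\frac1{L\sqrt\mu}\sum_j\kappa_j\alpha_j(x_1)\beta_j(x_2)\Big),
\]
which does not depend on $s$. The type of the pairs of super-letters converges to their distribution. So, for every $d\in\cD$, the joint type of the letters that meet is within $K/N+o(1)$ of $P^\star$ in total variation, with probability tending to one. Let $G^\star$ be the pmf of $Z$ induced by $P^\star$. The rate bounds below do not depend on $N$. We can therefore let $N$ grow slowly with the code length, and the interference type converges to $G^\star$ under every delay. Note that $-\sum_z\lambda(z)G^\star(z)=\E g(P_1,Q_1)$.

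\subsection*{Analysis of the rates}
Per channel use, the coordination rate required is at most $H(U)/(NL)\le|\mathcal{X}_2|\log(L+1)/L$. This is below $R_c$ for large $D$. The second user obtains the rate $H(\mat{X}_2|U)/(NL)=\E H(Q_1)$. For the first user,
\[
H(\mat{X}_1)=H(P_1,\dots,P_N)+N\,\E[LH(P_1)+\log\nu(P_1)].
\]
Given the dithers, the types quantize the first $k-1$ coordinates of each $L\bar P_m$ with cells of unit volume. Hence $H(P_1,\dots,P_N)$ is at least the joint differential entropy of these coordinates. They are an affine image of $(A_{j,m})_j$. The matrix of this map times its transpose is the leading $(k-1)\times(k-1)$ submatrix of $L(\operatorname{diag}p-pp^{\mathsf T})$, which has determinant $L^{k-1}\prod_xp(x)$. Moreover, $h(A_{j,1},\dots,A_{j,N})\ge N(h(\zeta_{j,1})-\log a_{j,0})$. The determinant cancels against \eqref{eq:stirling}, and we obtain
\[
\frac{H(\mat{X}_1)}{NL}\ge\E H(P_1)+\frac1L\sum_j\Big(\frac12-\epsilon-\log a_{j,0}\Big)-o(1/L).
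\]
Since the $A_{j,m}$ and $B_{j,m}$ are bounded, \eqref{eq:exact} and \eqref{eq:mom} give
\begin{align*}
\E[H(P_1)+\mu H(Q_1)+g(P_1,Q_1)]
&=S_\infty+\frac1L\sum_j\Big(\sigma_j\kappa_j-\frac12\E A_{j,1}^2-\frac12\E B_{j,1}^2\Big)+o(1/L)\\
&=S_\infty+\frac1L\sum_j\Big((1-\tau)\sigma_j\kappa_j-\frac12\Big)+o(1/L).
\end{align*}
Combining the last two displays, we find
\[
\liminf_{D\to\infty}D(S_D-S_\infty)\ge(K-1)\sum_j(-\log a_{j,0}-\epsilon).
\]
Let $\epsilon\to0$, then $K\to\infty$ using \eqref{eq:limit}, and finally $\tau\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
The function $G\mapsto F_\infty(G)-\sum_z\lambda(z)G(z)$ attains its maximum $S_\infty$ at $G_Z$. Hence $F_D(G_Z)-F_\infty(G_Z)\le S_D-S_\infty$, which gives the upper bound. For fixed $K$, $\tau$, and $\epsilon$, the construction above has $G^\star=G_Z+O(1/D)$. Use it for a fraction $1-\gamma$ of the time. For the rest, use an optimal point of $\mathcal{R}_0$ with type $G_Z-\frac{1-\gamma}\gamma(G^\star-G_Z)$. This type is feasible for large $D$ and, by differentiability, the objective \eqref{eq:obj} there is $S_\infty-o(1/D)$. The overall type is $G_Z$, and a fraction $1-\gamma$ of the gain remains. Let $\gamma\to0$.
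\end{proof}

\section{Conclusion}\label{sec:concl}
When the offset at the observer can take $D$ values, no one-way coordination scheme improves on time sharing by more than $3(k-1)/D$ bits. For consecutive offsets, a fixed channel, and fixed weights, the best universal coefficient of $1/D$ is $(k-1)\pi^2/8$ nats. We have not shown that this smaller constant holds uniformly over observers and weights that vary with $D$. The exact coefficient for a given channel also remains open when the links are noisy, and when $k>2$ and the two bounds of Theorem~\ref{th:arcsin} differ.

\end{document}
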